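# Counting the Prespecified Estimating Equations Needed to Identify an Infinite-Horizon Treatment Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear model for the optimal action-value function is commonly fitted by making the temporal difference error orthogonal to finitely many functions of the current state, called instruments. We determine when such equations are guaranteed to identify the optimal regime. Treatments are randomized, and each has its own coefficients on a continuous, nowhere locally constant vector of $p$ features that includes an intercept. The instruments may depend on the features and the state distribution, but not on the transition law. Each choice of instruments has an explicit critical discount factor. Below it, the estimator is root-$n$ consistent, even with tied treatments. Above it, some correctly specified model has a false root that changes the regime. These examples have one transition per patient, or have any length when a third treatment receives most assignments. With $p$ equations per treatment, the supremum of the critical factor is the reciprocal of the projection constant of the feature space. For a fixed discount factor $\gamma$, the number of equations per treatment needed in the worst case over features lies between $(1-\gamma^2)^{-p/2}$ and $(1-\gamma)^{-p/2}$, up to factors $e^{o(p)}$. The upper bound rests on an improved estimate for approximating symmetric convex bodies by polytopes.

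## 1. Introduction

A dynamic treatment regime maps a patient's current state to a treatment. In a chronic disease there is no final decision, and regimes are compared by their expected discounted reward. Building on Maei et al. (2010), Ertefaie (2014) modelled the optimal action-value function as linear in known features and estimated its coefficients by making the temporal difference error orthogonal to those same features; see also Ertefaie & Strawderman (2018). The 2014 paper states root-$n$ consistency for a sufficiently small discount factor $\gamma$, and for every $\gamma$ when optimal treatments are unique. Its argument is local to the true parameter and does not exclude distant roots.

Our aim is to find how small $\gamma$ must be, and how far the restriction can be relaxed by using other estimating equations, or more of them.

Several parts of this picture are known. Bradtke & Barto (1996) treated temporal difference estimation as instrumental variable regression, and Scherrer (2010) described it through oblique projections. Sufficient conditions for a unique solution appear in Gordon (1995), Tsitsiklis & Van Roy (1996), Melo et al. (2008) and Lim & Lee (2025). The first two use contraction in the supremum norm, which is also the idea behind our sufficiency proof. Young & Sutton (2020) exhibited poor fixed points of greedy methods. For evaluating a fixed regime, Perdomo et al. (2023) and Amortila et al. (2026) analysed linear estimators through matrices that depend on the transition law. Domínguez & Lobato (2004) showed that finitely many instruments can fail to identify a conditional moment model.

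The closest lower bound is that of Zanette (2021), who used spherical caps to show that exponentially many state–action pairs must be queried if they are chosen in advance. An instrument is more general than a query, since it can average over the whole state space with arbitrary signed weights.

We consider randomized treatments, treatment-specific coefficients on continuous features, and arbitrary bounded instruments chosen without the transition law. Theorem 1 gives the exact critical discount factor of any such instruments. Theorem 2 optimizes it when there are as many equations as parameters. Theorem 3 shows that, for fixed $\gamma$, exponentially many equations can be necessary, and gives an upper bound valid for all features. At $\gamma=0.9$ and for large $p$, the worst-case number lies between $2.29^p$ and $3.17^p$.

The upper bound requires a polytope lying between $\gamma B$ and $B$, where $B\subset\mathbb R^p$ is a symmetric convex body. The best general estimates known to us are those of Barvinok (2014) and Naszódi et al. (2020). The latter uses $e^{O(p)}(1-\gamma)^{-(p-1)/2}$ vertices. For symmetric bodies and fixed $\gamma$, we reduce the factor $e^{O(p)}$ to $e^{o(p)}$. Barvinok's estimate loses a logarithmic factor per dimension as $\gamma\to1$, although it remains stronger than ours for small $\gamma$.

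Section 2 describes the model and the equations, and Section 3 states the theorems. Examples follow in Section 4 and limitations in Section 5. The theorems are proved in the supplementary material.

## 2. Identifying the optimal regime

### 2.1. Data structure

We observe $n$ independent copies of $(S_0,A_0,\ldots,A_{T-1},S_T)$. States lie in a compact metric space $\mathcal S$, and treatments in $\{1,\ldots,K\}$ with $K\ge2$. The reward $R_{t+1}=r(S_t,A_t,S_{t+1})$ is bounded. Write $\nu g=\int g\,d\nu$, and let $\|\cdot\|$ and $|\cdot|$ be the supremum and Euclidean norms.

- **B.1** The process is Markov and time homogeneous, with transition kernel $P_a$ under treatment $a$.
- **B.2** At each decision, treatment $a$ is assigned with a fixed probability $\rho_a>0$, independently of the history. The pooled state distribution $\mu=T^{-1}\sum_{t<T}\mathrm{law}(S_t)$ has support $\mathcal S$.

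### 2.2. Preliminaries

For $0<\gamma<1$, the optimal action-value function $Q^*$ is the unique bounded solution of
$$
Q^*(s,a)=E\{R_{t+1}+\gamma\max_{a'}Q^*(S_{t+1},a')\mid S_t=s,A_t=a\}.
$$
An optimal regime maximizes $Q^*(s,\cdot)$ at each $s$. As in the simulation of Ertefaie (2014), each treatment has its own coefficients:
$$
Q_\theta(s,a)=\theta_a^\top\phi(s),\qquad V_\theta(s)=\max_aQ_\theta(s,a).
$$

- **B.3** The map $\phi:\mathcal S\to\mathbb R^p$ is continuous and is not constant on any nonempty open set. Its components are linearly independent, and one of them equals 1.
- **B.4** The model is correct: $Q^*=Q_{\theta^*}$ for some $\theta^*$.

Let $\mathcal V$ be the span of the components of $\phi$.

### 2.3. The estimating equations

The temporal difference error is
$$
\delta_{t+1}(\theta)=R_{t+1}+\gamma V_\theta(S_{t+1})-Q_\theta(S_t,A_t).
$$
An *instrument* is a bounded measurable map $z:\mathcal S\to\mathbb R^m$. It gives $m$ equations per treatment,
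$$
D_a(\theta)=E\Big\{\sum_{t=0}^{T-1}I(A_t=a)\,z(S_t)\,\delta_{t+1}(\theta)\Big\}=0\qquad(a=1,\ldots,K).\tag{1}
$$
Let $D$ stack these vectors, and let $\hat D$ be its sample version. Put $\hat M=\hat D^\top\hat W^{-1}\hat D$, where $\hat W$ converges in probability to a positive definite matrix. The equation of Ertefaie (2014) has $z=\phi$.

The analyst may choose $z$ with knowledge of $\phi$, $\mu$ and $\gamma$. Instruments that vary with the treatment are covered by listing all their components in $z$, which multiplies $m$ by at most $K$.

## 3. Calculation of the critical discount factor

Let $\mathcal Z$ be the span of the components of $z$ in $L^1(\mu)$, and define
$$
\kappa(z)=\min_{f\in\mathcal V,\ \|f\|=1}\ \ \max_{\zeta\in\mathcal Z,\ \mu|\zeta|\le1}\mu(\zeta f).\tag{2}
$$
This number lies in $[0,1]$ and involves neither transitions nor rewards. It is positive exactly when $\mu(z\phi^\top)$ has rank $p$.

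**Theorem 1 (Critical discount factor).** *Fix $\phi$ satisfying B.3, a distribution $\mu$ with support $\mathcal S$, and an instrument $z$.*

I. *If $\gamma<\kappa(z)$, then $\theta^*$ is the only root of (1) under every law that satisfies B.1–B.4 with pooled distribution $\mu$. Any estimator with $\hat M(\hat\theta)\le\hat M(\theta^*)+O_p(n^{-1})$ satisfies $\hat\theta-\theta^*=O_p(n^{-1/2})$, whether or not treatments are tied.*

II. *If $\gamma>\kappa(z)$ and $T=1$, then for any assignment probabilities there are two such laws that have the same function $D$, but whose optimal regimes differ with positive probability. They differ only in the reward function. Their transition densities with respect to $\mu$ are bounded away from zero and infinity, and optimal treatments are almost surely unique. If $\kappa(z)>0$, the derivative of $D$ has full column rank at both true parameters.*

III. *If $K\ge3$ and $\rho_1+\rho_2$ is small enough, depending on $(\phi,\mu,z,\gamma)$, part II holds for every $T$, with $S_t\sim\mu$ for all $t$.*

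In part II, the true parameter of either law is a false root under the other. No choice of weight matrix removes it. When $z=\phi$, the rank and uniqueness assumptions A.7 and A.8 of Ertefaie (2014) both hold.

Next consider $m=p$. If $\mu(z\phi^\top)$ is nonsingular, then
$$
\Pi_zh=\phi^\top\{\mu(z\phi^\top)\}^{-1}\mu(zh)
$$
projects bounded functions onto $\mathcal V$, and its operator norm is
$$
\|\Pi_z\|=\max_s\int\big|\phi(s)^\top\{\mu(z\phi^\top)\}^{-1}z(y)\big|\,\mu(dy).
$$
The *projection constant* $\lambda(\mathcal V)$ is the infimum of the norms of all linear projections from $C(\mathcal S)$ onto $\mathcal V$.

**Theorem 2 (As many equations as parameters).** *Let $\phi$ and $\mu$ be as in Theorem 1. If $m=p$ and $\mu(z\phi^\top)$ is nonsingular, then $\kappa(z)=1/\|\Pi_z\|$. Moreover,*
$$
\sup_{z:\ m=p}\kappa(z)=\frac1{\lambda(\mathcal V)}\ge p^{-1/2}.
$$

For the original equation, the critical factor is therefore the reciprocal of the Lebesgue constant $\|\Pi_\phi\|$ of least squares. Beyond $1/\lambda(\mathcal V)$, every choice of $p$ instruments fails for some law.

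Let $m(\gamma)$ be the least number of components in an instrument with $\kappa(z)>\gamma$. Let $N(\gamma)$ be the least number of states $s_1,\ldots,s_N$ such that
$$
\max_j|f(s_j)|>\gamma\|f\|\quad\text{for every nonzero }f\in\mathcal V.\tag{3}
$$

**Theorem 3 (Number of equations).** *Let $\phi$ and $\mu$ be as in Theorem 1.*

I. *We have $m(\gamma)\le N(\gamma)$. For $0<\epsilon<\gamma/2$,*
$$
N(\gamma-2\epsilon)\le1+\epsilon^{-1}p\,m(\gamma)\log(3/\epsilon).
$$

II. *With $L=\log\{e/(1-\gamma)\}$ and an absolute constant $C$,*
$$
N(\gamma)\le(1-\gamma)^{-p/2}\exp\big[C\{L+(pL\log p)^{1/2}\}\big].
$$

III. *Let $p\ge3$, let $\mathcal S$ be the unit ball of $\mathbb R^{p-1}$, and let $\phi(s)=(1,s^\top)^\top$. Every instrument with $\kappa(z)\ge\gamma$ has*
$$
m\ge\frac{(1-\gamma^2)^{1-p/2}}{2p+2}.
$$
*For these features and fixed $\gamma$, $m(\gamma)=(1-\gamma^2)^{-p/2}e^{o(p)}$.*

The instruments behind $m(\gamma)\le N(\gamma)$ are indicators of small balls around the states in (3). Part I says that, for any features, general instruments save at most the displayed factor, after a small change in $\gamma$.

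The proof of part II uses only continuity and linear independence of the features, with $p\ge2$. It thus applies to an origin-symmetric convex body $\mathcal S=B$ with $\phi(s)=s$. In that case (3) implies $\gamma B\subset\mathrm{conv}\{\pm s_j\}\subset B$, which is the polytope estimate announced in Section 1.

## 4. Examples

### 4.1. One covariate

Let $\mu$ be uniform on $[0,1]$ and $z=\phi=(1,s)^\top$. Then $\|\Pi_\phi\|=\int_0^1|6y-2|\,dy=5/3$, so the critical factor is $3/5$. Indicators of short intervals at the two endpoints raise it arbitrarily close to 1. Once $s^2$ is added to the features, the projection constant is $1.2201\ldots$ (Chalmers & Metcalf, 1990). No three instruments then guarantee identification at $\gamma\ge0.82$.

A false root can select the wrong treatment for every patient. Keep $z=\phi=(1,s)^\top$, take $T=1$, and assign two treatments with equal probability. Treatment 1 leaves the state unchanged, and treatment 2 moves $s$ to $I(s>0.3)$. With $f(s)=7+26s$, set
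$$
r(s,a,s')=I(a=1)f(s)-\gamma f(s').
$$
Then $Q^*(\cdot,1)=f$ and $Q^*(\cdot,2)=0$, so treatment 1 is strictly better everywhere.

Integrating against $1$ and $s$ gives $\Pi_\phi P_2f=1.26f$. For $\gamma>1/1.26$, put $c=1.26\gamma/(1.26\gamma-1)$ and
$$
Q_\theta(\cdot,1)=\{1+\gamma(c-1)\}f,\qquad Q_\theta(\cdot,2)=cf.
$$
This function strictly prefers treatment 2 everywhere. Its temporal difference error is zero under treatment 1. Under treatment 2 it is $\gamma(c-1)f(S_1)-cf(S_0)$, which is orthogonal to $\phi(S_0)$. Hence $\theta$ solves (1).

Near each root $\hat D$ is affine. Its limiting matrix, after normalization by the feature second moments, is block triangular with eigenvalues among $-1$, $\gamma-1$ and $1.26\gamma-1$. With probability tending to one, $\hat M$ therefore has an exact zero near each root. Assumptions A.1–A.8 of Ertefaie (2014) all hold, so the consistency statement for arbitrary $\gamma$ needs a further identification assumption.

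### 4.2. Additive models

Suppose that $\mathcal S$ is a product of $d$ covariate ranges and that $\mathcal V$ contains a nonconstant function $g_l$ of each covariate. Shift and scale $g_l$ to have minimum $-1$ and maximum $1$. With independent random signs, $f=d^{-1}\sum_l\pm g_l$ has norm one. Hoeffding's inequality gives $\mathrm{pr}\{|f(s)|>u\}\le2e^{-du^2/2}$ for each $s$.

Averaging inequality (4) of the supplement over the signs yields $\kappa(z)\le u+2me^{-du^2/2}$. Consequently every instrument satisfies
$$
\kappa(z)\le\{2\log(2md)/d\}^{1/2}+1/d.
$$
At any fixed $\gamma$, such a model needs exponentially many equations in $d$.

### 4.3. Discount factors near one

Fix a twice continuously differentiable $\phi$ on $[0,1]^d$ whose span contains the affine functions and $|s|^2$. Then
$$
m(\gamma)\asymp(1-\gamma)^{-d/2}\qquad(\gamma\to1).
$$
For the upper bound, take a grid of mesh $1/k$ that includes the boundary. At a maximizer of $|f|$, the partial derivatives in the interior coordinates vanish. The nearest grid point therefore has $|f|\ge(1-C_\phi k^{-2})\|f\|$, and Theorem 3(I) applies.

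For the lower bound, take $f(s)=1-|s-Y|^2/d$ with $Y$ uniform on the cube. Then $\|f\|=1$ and $\mathrm{pr}\{|f(s)|>u\}\le C_d(1-u)^{d/2}$. Average (4) with $u=2\gamma-1$.

## 5. Discussion

A guarantee over all transition laws holds up to a discount factor that can be computed from the features, the instruments and the state distribution. In the worst case, polynomially many equations cannot move this factor beyond the order $(\log p/p)^{1/2}$, by Section 4.2. The order $p^{-1/2}$ is already attainable with $p$ equations.

Our worst-case bounds leave a gap of $(1+\gamma)^{p/2}e^{o(p)}$, which is tied to a packing problem. Take $J$ unit vectors $x_j$ whose pairwise inner products are less than $u<\gamma$ in absolute value. Let $\mathcal S$ consist of small closed neighbourhoods of these vectors in the unit ball, with affine features. The sets $\{s:|x_j^\top s|>u\}$ are disjoint, so (4) gives $m(\gamma)\ge(\gamma-u)J$. Showing that the ball is the worst case would thus show that the classical volume lower bound for these spherical codes has the correct exponent. To our knowledge that is open. Our upper bound recovers the exponent of Rankin (1955) for them.

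We have not treated the boundary $\gamma=\kappa(z)$. The lower bounds do not cover instruments fitted to the observed transitions or built from earlier states. Finally, the stationary examples assign two treatments rarely. Requiring both stationarity and a fixed lower bound on the assignment probabilities gives a smaller class of laws, to which our lower bounds do not apply.

## Appendix: Standard results used

1. A $p$-dimensional subspace of a Banach space is the range of a projection of norm at most $p^{1/2}$ (Kadec & Snobar, 1971).
2. By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
3. For $0<\epsilon\le1$, the unit sphere of a $p$-dimensional normed space contains an $\epsilon$-net of at most $(3/\epsilon)^p$ points.
4. For fixed $0<\gamma<1$, the unit sphere of $\mathbb R^d$ can be covered by $(1-\gamma^2)^{-d/2}e^{o(d)}$ caps $\{b:b^\top s_j>\gamma\}$ with $|s_j|=1$ (Wyner, 1967).

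## Supplementary material

### S1. Lemmas

**Lemma 1.** *Let $\xi_1,\ldots,\xi_m$ be finite signed measures on $\mathcal S$. Suppose that each $f\in\mathcal V$ of norm one has $\xi f\ge c$ for some $\xi$ in their span with total variation at most one. For every $c'<c$, some instrument with $m$ components has $\kappa(z)>c'$.*

*Proof.* Let $k_\epsilon(y,\cdot)$ be the $\mu$-density of $\mu$ conditioned on the ball of radius $\epsilon$ around $y$. For fixed $\epsilon$ it is bounded uniformly in $y$, by compactness and full support. Put $z_l=\int k_\epsilon(y,\cdot)\,\xi_l(dy)$.

The combination $\zeta$ that corresponds to $\xi$ has $\mu|\zeta|\le1$. Also, $|\mu(\zeta f)-\xi f|$ is at most the modulus of continuity of $f$ at $\epsilon$. The unit ball of $\mathcal V$ is equicontinuous, so a small $\epsilon$ suffices. ∎

The next lemma is a change-of-density argument of a kind familiar in Banach space theory; compare Figiel et al. (1988).

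**Lemma 2.** *For every instrument with $m$ components there is a probability measure $w$ on $\mathcal S$ such that, for all $f\in\mathcal V$ of norm one and $0\le u\le1$,*
$$
\kappa(z)\le u+(1-u)\,m\,w(|f|>u).\tag{4}
$$

*Proof.* The case $\mathcal Z=\{0\}$ is trivial. Otherwise let $\zeta_1,\ldots,\zeta_k$, with $k\le m$, be an Auerbach basis of $\mathcal Z$. Give $w$ the $\mu$-density $k^{-1}\sum_l|\zeta_l|$. If $\zeta\in\mathcal Z$ and $\mu|\zeta|\le1$, then $|\zeta|\le\sum_l|\zeta_l|$ almost everywhere. Hence
$$
\mu(\zeta f)\le u+(1-u)\,\mu\{|\zeta|I(|f|>u)\}\le u+(1-u)\,m\,w(|f|>u).\qquad∎
$$

The last lemma is the main step in the upper bound. It trades entropy against covariance, an idea suggested by the stochastic localization of Eldan (2013). The proof uses only a finite-dimensional minimization.

**Lemma 3.** *Let $b_i,x_i\in\mathbb R^p$ $(i=1,\ldots,k)$ satisfy $b_i^\top x_j\le1$ and $b_i^\top x_i=1$ for all $i,j$, and $\sum_ib_i=0$. Let $0<\epsilon_0<\epsilon_1<1$, $\alpha>0$ and $q=(1+\alpha)(p+2)/2$. For some $j$,*
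$$
\frac1k\#\{i:b_i^\top x_j>1-\epsilon_1\}\ge(1-\epsilon_0/\epsilon_1)^{1+1/\alpha}\epsilon_0^{\,q}.
$$

*Proof.* For a probability vector $\nu$, define
$$
H(\nu)=k^\alpha\sum_i\nu_i^{1+\alpha},\qquad G(\nu)=\sum_{i,j}\nu_i\nu_j(1-b_i^\top x_j).
$$
Choose $\nu$ to minimize
$$
\alpha^{-1}\log H(\nu)+q\log\max\{G(\nu),\epsilon_0\}.\tag{5}
$$
The uniform vector has $H=G=1$, so the minimum is at most zero. Write $H$ and $G$ for the values at the minimizer. We claim that $G\le\epsilon_0$.

Suppose that $G>\epsilon_0$. Work on the support of $\nu$, and let $E$ denote expectation under $\nu$. Put
$$
\tau_i=(k\nu_i)^\alpha/H,\qquad e_i=-b_i^\top E(x)-E(b)^\top x_i,\qquad \Gamma(h)=E(hb)^\top E(hx).
$$
Then $\tau>0$ and $E\tau=1$. For any $h$ with $Eh=0$, the perturbation $\nu^t=\nu(1+th)$ satisfies
$$
\begin{aligned}
H(\nu^t)/H&=1+(1+\alpha)tE(\tau h)+\tfrac12\alpha(1+\alpha)t^2E(\tau h^2)+O(t^3),\\
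G(\nu^t)&=G+tE(eh)-t^2\Gamma(h).
\end{aligned}
$$
The second identity is exact. Minimality and $\log(1+y)\le y$ give, for small $t$ of either sign,
$$
0\le t\Big\{\frac{1+\alpha}{\alpha}E(\tau h)+\frac qGE(eh)\Big\}+t^2\Big\{\frac{1+\alpha}2E(\tau h^2)-\frac qG\Gamma(h)\Big\}+O(t^3).
$$
The linear coefficient vanishes and the quadratic coefficient is nonnegative. With $\Lambda=G/(p+2)$, this gives
$$
E(eh)=-\frac{2\Lambda}{\alpha}E(\tau h),\qquad \Gamma(h)\le\Lambda E(\tau h^2).\tag{6}
$$

Let $c=E(1/\tau)$, which is at least 1 by Jensen's inequality. Define the probability vector $\nu'=\nu/(c\tau)$, with expectation $E'$. We bound $G(\nu')$ from both sides.

First, $\nu'=\nu(1+h_0)$ with $h_0=1/(c\tau)-1$. Here $Eh_0=0$, $E(\tau h_0)=1/c-1\le0$ and $E(\tau h_0^2)=1-1/c\le1$. By (6),
$$
G(\nu')=G+E(eh_0)-\Gamma(h_0)\ge G-\Lambda=(p+1)\Lambda.
$$

Second, $b_i^\top x_i=1$ implies $G(\nu')=E'\{(b-E'b)^\top x\}$. Let $g_1,\ldots,g_{p'}$, with $p'\le p$, be an orthonormal basis in $L^2(\nu')$ for the span of the coordinates of $b-E'b$. Put $h_l=g_l/(c\tau)$. Then $Eh_l=E'g_l=0$ and $E(\tau h_l^2)=1/c\le1$. Expanding $b-E'b$ in this basis and using (6),
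$$
G(\nu')=\sum_{l=1}^{p'}E'(g_lb)^\top E'(g_lx)=\sum_{l=1}^{p'}\Gamma(h_l)\le p\Lambda.
$$
Since $\Lambda>0$, the two bounds conflict. This proves the claim.

The minimum of (5) is at most zero, so $H^{1/\alpha}\le\epsilon_0^{-q}$. Because $G\le\epsilon_0$, some $j$ has $\sum_i\nu_i(1-b_i^\top x_j)\le\epsilon_0$. For $\mathcal I=\{i:b_i^\top x_j>1-\epsilon_1\}$, Markov's inequality gives $\nu(\mathcal I)\ge1-\epsilon_0/\epsilon_1$. Hölder's inequality gives $\nu(\mathcal I)^{1+\alpha}\le H(\#\mathcal I/k)^\alpha$, and the result follows. ∎

### S2. Proof of Theorem 1

**Part I.** Put $\Delta=Q_\theta-Q^*$ and $v=V_\theta-V_{\theta^*}$, so that $\|v\|\le\|\Delta\|$. The Bellman equation gives
$$
D_a(\theta)=T\rho_a\,\mu\big[z\{\gamma P_av-\Delta(\cdot,a)\}\big].
$$
Choose $a$ with $\|\Delta(\cdot,a)\|=\|\Delta\|$. By (2), some $\zeta=c^\top z$ has $\mu|\zeta|\le1$ and $\mu\{\zeta\Delta(\cdot,a)\}\ge\kappa(z)\|\Delta\|$. Therefore
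$$
-c^\top D_a(\theta)\ge T\rho_a\{\kappa(z)-\gamma\}\|\Delta\|.
$$
All spaces involved are finite dimensional, so $c$ may be taken from a fixed bounded set. It follows that $|D(\theta)|\ge c_0|\theta-\theta^*|$ for all $\theta$ and some $c_0>0$.

The functions $v/|\theta-\theta^*|$, for $\theta\ne\theta^*$, are uniformly bounded. Each subgraph is a union of $K$ sets of the form
$$
\{(s,y):\theta_a^\top\phi(s)-V_{\theta^*}(s)-|\theta-\theta^*|\,y>0\}.
$$
These are half-spaces in a fixed finite list of functions, so the subgraphs form a Vapnik–Chervonenkis class. The functions $\Delta/|\theta-\theta^*|$ lie in a bounded subset of a finite-dimensional space. The uniform law of large numbers for such classes (van der Vaart & Wellner, 1996, §§2.4 and 2.6) gives
$$
\sup_{\theta\ne\theta^*}\frac{|\hat D(\theta)-\hat D(\theta^*)-D(\theta)|}{|\theta-\theta^*|}=o_p(1).
$$
Now $\hat D(\theta^*)=O_p(n^{-1/2})$, and the condition on $\hat M$ gives the same order for $\hat D(\hat\theta)$. Hence $\{c_0-o_p(1)\}|\hat\theta-\theta^*|=O_p(n^{-1/2})$.

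**Part II.** Let $f$ attain the minimum in (2), with its sign chosen so that $\max f=1$. The functional $\zeta\mapsto\mu(\zeta f)$ has norm $\kappa(z)$ on $\mathcal Z$. Extending it to $L^1(\mu)$ by the Hahn–Banach theorem gives a measurable $h$ with
$$
\mu\{z(f-\gamma h)\}=0,\qquad |h|\le\eta:=\kappa(z)/\gamma<1.\tag{7}
$$

*Action-value functions.* On the nonempty open set $U=\{f>\eta\}$, the map $\phi$ takes infinitely many values by B.3. Some $g\in\mathcal V$ therefore takes three distinct values on $U$. Subtract the middle value and multiply by a large constant. The open sets
$$
U_+=U\cap\{g>f/2\},\quad U_-=U\cap\{g<-f/2\},\quad U_0=U\cap\{|g|<f/2\}
$$
are then nonempty. By adding a small constant to $g$, avoiding countably many values, we may also assume that $\mu(|g|=|f|/2)=0$. Define
$$
Q(\cdot,1)=-Q(\cdot,2)=g-f/2,\qquad \tilde Q(\cdot,1)=-\tilde Q(\cdot,2)=g+f/2.
$$
Their maxima over these two treatments are $V=|g-f/2|$ and $\tilde V=|g+f/2|$. The maximizing regimes $\pi$ and $\tilde\pi$ are unique almost everywhere. They agree on $U_+\cup U_-$ and disagree on $U_0$. The function $v=\tilde V-V$ has $|v|\le1$ and equals $\pm f$ on $U_\pm$.

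*Transitions.* Let
$$
\nu_+=(1-2\epsilon)\mu(\cdot\mid U_+)+2\epsilon\mu,\qquad \nu_-=(1-\epsilon)\mu(\cdot\mid U_-)+\epsilon\mu,
$$
with $\epsilon>0$ so small that $\nu_+v>\eta$ and $\nu_-v<-\eta$. Let $\nu$ be the mixture of $\nu_+$ and $\nu_-$ with $\nu v=0$, and put $\sigma=(\nu_+-\nu_-)/(\nu_+v-\nu_-v)$. Then $\sigma1=0$ and $\sigma v=1$. Set
$$
P_1(s,\cdot)=\nu+h(s)\sigma,\qquad P_2(s,\cdot)=\nu-h(s)\sigma.
$$
Both are mixtures of $\nu_+$ and $\nu_-$, so their densities lie between $\epsilon$ and a constant $c_1\ge1$. They satisfy $P_1v=h$ and $P_2v=-h$.

For $a\ge3$, let $P_a(s,\cdot)=\nu_0$, where for now $\nu_0=\mu$. Put $Q(\cdot,a)=-2$ and $\tilde Q(\cdot,a)=-2+\gamma\nu_0v$. These treatments never attain the maximum. Draw $S_0$ from $\mu$.

*Rewards.* The two laws use
$$
r(s,a,s')=Q(s,a)-\gamma V(s'),\qquad \tilde r(s,a,s')=\tilde Q(s,a)-\gamma\tilde V(s').
$$
The functions $Q$ and $\tilde Q$ belong to the model and solve the respective Bellman equations, so B.4 holds. At every $\theta$, the two temporal difference errors differ by $\tilde r-r$. Its conditional mean is $f-\gamma h$ under treatment 1, $-(f-\gamma h)$ under treatment 2, and zero otherwise. By (7), the two functions $D$ coincide.

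*Rank.* Suppose that $\kappa(z)>0$. For a function $F$ in the model, write $F^\pi(s)=F\{s,\pi(s)\}$. Ties have probability zero, so dominated convergence shows that $D$ is differentiable at the parameter of $Q$. Its derivative in direction $F$ has blocks $T\rho_a\,\mu[z\{\gamma P_aF^\pi-F(\cdot,a)\}]$.

Assume that all blocks vanish. Only the zero element of $\mathcal V$ is orthogonal to $\mathcal Z$. With $\Delta=\tilde Q-Q$, equation (7) thus gives
$$
F(\cdot,a)=\gamma\nu F^\pi+(\sigma F^\pi)\Delta(\cdot,a)\quad(a=1,2),\qquad F(\cdot,a)=\gamma\nu_0F^\pi\quad(a\ge3).\tag{8}
$$
Evaluating at $\pi$ and applying $\sigma$ yields $(\sigma F^\pi)(1-\sigma\Delta^\pi)=0$.

The function $v-\Delta^\pi=\tilde V-\tilde Q^\pi$ is nonnegative, zero on $U_\pm$ and positive on $U_0$. Consequently
$$
1-\sigma\Delta^\pi=\sigma(v-\Delta^\pi)=\frac{\epsilon\,\mu(v-\Delta^\pi)}{\nu_+v-\nu_-v}>0.
$$
Hence $\sigma F^\pi=0$. By (8), $F^\pi$ is a constant equal to $\gamma$ times itself, so $F^\pi=0$ and then $F=0$. The same argument applies at $\tilde Q$, because $v-\Delta^{\tilde\pi}=Q^{\tilde\pi}-V$ is nonpositive, zero on $U_\pm$ and negative on $U_0$.

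**Part III.** Suppose that $\rho_1+\rho_2\le1/(2c_1)$, and replace $\nu_0$ by
$$
\nu_0=\frac{\mu-\rho_1\mu P_1-\rho_2\mu P_2}{1-\rho_1-\rho_2}.
$$
This is a probability measure whose density is bounded away from zero and infinity. It makes $\mu$ stationary. The preceding argument then holds for every $T$. ∎

### S3. Proof of Theorem 2

By the Hahn–Banach theorem, the inner maximum in (2) equals
$$
\min\{\|h\|:\mu(zh)=\mu(zf)\}=\min\{\|h\|:\Pi_zh=f\}.
$$
Minimizing over $\|f\|=1$ gives $\kappa(z)=1/\|\Pi_z\|$. The restriction of $\Pi_z$ to $C(\mathcal S)$ is a projection, so $\kappa(z)\le1/\lambda(\mathcal V)$. If $\mu(z\phi^\top)$ is singular, then $\kappa(z)=0$.

Conversely, by the Riesz representation theorem, any bounded projection from $C(\mathcal S)$ onto $\mathcal V$ has the form $\Pi h=\sum_{l=1}^p\phi_l\,\xi_lh$ for signed measures $\xi_l$. Given $f\in\mathcal V$ of norm one, choose $s$ with $|f(s)|=1$. The measure
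$$
\xi=f(s)\sum_l\phi_l(s)\xi_l/\|\Pi\|
$$
has total variation at most one, and $\xi f=1/\|\Pi\|$. Lemma 1 shows that $\sup_z\kappa(z)\ge1/\|\Pi\|$. Optimizing over $\Pi$ proves the equality. The final inequality is the Kadec–Snobar bound. ∎

### S4. Proof of Theorem 3

**Part I.** If (3) holds, compactness gives $\min_{\|f\|=1}\max_j|f(s_j)|>\gamma$. Applying Lemma 1 to the point masses at the $s_j$ yields $m(\gamma)\le N(\gamma)$.

For the other inequality, take an instrument with $m=m(\gamma)$ and $\kappa(z)>\gamma$. By (4), every $f$ of norm one has $w(|f|>\gamma-\epsilon)\ge\epsilon/m$. Fix an $\epsilon$-net of the unit sphere of $\mathcal V$, and draw $N$ states independently from $w$. The probability that some member of the net has $|f|\le\gamma-\epsilon$ at all these states is at most
$$
(3/\epsilon)^p\exp(-N\epsilon/m).
$$
This is below one when $N>\epsilon^{-1}pm\log(3/\epsilon)$. A successful draw satisfies (3) at level $\gamma-2\epsilon$.

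**Part II.** Put
$$
\epsilon=\frac{1-\gamma}{p+2},\qquad \epsilon_0=p\epsilon,\qquad \epsilon_1=(p+1)\epsilon,\qquad \alpha=\Big(\frac{\log p}{pL}\Big)^{1/2}\le1.
$$
Take an $\epsilon$-net of the unit sphere of $\mathcal V$ with at most $(3/\epsilon)^p$ members. Say that $s$ covers $f$ if $|f(s)|>1-\epsilon_1$.

Consider any nonempty subset of the net. For each of its members $f=b^\top\phi$, choose $x\in\{\pm\phi(s):s\in\mathcal S\}$ with $b^\top x=1$. List both $(b,x)$ and $(-b,-x)$. This list satisfies the hypotheses of Lemma 3. One state therefore covers at least the fraction
$$
\omega=(p+1)^{-1-1/\alpha}\epsilon_0^{\,q},\qquad q=(1+\alpha)(p+2)/2,
$$
of the subset.

Applying this repeatedly to the uncovered members covers the net with at most $1+\omega^{-1}p\log(3/\epsilon)$ states. Since $1-\epsilon_1-\epsilon=\gamma$, these states satisfy (3).

For $p\ge2$ we have $q\le p/2+1+\alpha p$ and $q\log(1+2/p)\le4$. Hence
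$$
\log\frac1\omega\le\frac p2\log\frac1{1-\gamma}+(1+\alpha p)L+4+(1+1/\alpha)\log(p+1).
$$
The terms after the first, and also $\log\{p\log(3/\epsilon)\}$, are bounded by an absolute multiple of $L+(pL\log p)^{1/2}$. This proves part II.

**Part III.** Following the cap argument of Zanette (2021), we look at linear functions on the ball. Let $b$ be uniform on the unit sphere of $\mathbb R^{p-1}$ and put $f(s)=b^\top s$, so that $\|f\|=1$.

The variable $1-b_1^2$ has the $\mathrm{Beta}(p/2-1,1/2)$ distribution. Its density ratio to $\mathrm{Beta}(p/2-1,1)$ is increasing, so it is stochastically larger. For every $s$ in the ball and $0\le u<1$, it follows that
$$
\mathrm{pr}\{|f(s)|>u\}\le(1-u^2)^{p/2-1}.
$$
Averaging (4) over $b$ shows that $\kappa(z)\ge\gamma$ requires
$$
m\ge\frac{\gamma-u}{1-u}\,(1-u^2)^{1-p/2}.
$$

Take $u=1-(1+1/p)(1-\gamma)$. If $u\ge0$, the first factor is $1/(p+1)$, and $1-u^2\le(1+1/p)(1-\gamma^2)$. The stated bound follows from $(1+1/p)^{p/2}<2$. If $u<0$, then $(1-\gamma^2)^{-1}<1+1/p$, so the stated bound is below one and holds trivially.

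Finally, let $s_j$ be the centres of the caps in item 4 of the Appendix. A nonzero $f(s)=c+b^\top s$ has norm $|c|+|b|$, and we may assume that $c\ge0$. If $b\ne0$, some centre has $b^\top s_j>\gamma|b|$, and hence $f(s_j)>\gamma\|f\|$. If $b=0$, every centre has this last property. Thus $N(\gamma)\le(1-\gamma^2)^{-p/2}e^{o(p)}$, and part I completes the proof. ∎

## References

Amortila, P., Huang, A., Krishnamurthy, A. & Jiang, N. (2026). A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.

Barvinok, A. (2014). Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.* **2014**, 4341–4356.

Bradtke, S. J. & Barto, A. G. (1996). Linear least-squares algorithms for temporal difference learning. *Mach. Learn.* **22**, 33–57.

Chalmers, B. L. & Metcalf, F. T. (1990). Determination of a minimal projection from $C[-1,1]$ onto the quadratics. *Numer. Funct. Anal. Optim.* **11**, 1–10.

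Domínguez, M. A. & Lobato, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. *Econometrica* **72**, 1601–1615.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23**, 532–569.

Ertefaie, A. (2014). Constructing dynamic treatment regimes in infinite-horizon settings. arXiv:1406.0764.

Ertefaie, A. & Strawderman, R. L. (2018). Constructing dynamic treatment regimes over indefinite time horizons. *Biometrika* **105**, 963–977.

Figiel, T., Johnson, W. B. & Schechtman, G. (1988). Factorizations of natural embeddings of $\ell_p^n$ into $L_r$, I. *Studia Math.* **89**, 79–103.

Gordon, G. J. (1995). Stable function approximation in dynamic programming. *Proc. 12th Int. Conf. Mach. Learn.*

Kadec, M. I. & Snobar, M. G. (1971). Some functionals over a compact Minkowski space. *Math. Notes* **10**, 694–696.

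Lim, H.-D. & Lee, D. (2025). Understanding the theoretical properties of projected Bellman equation, linear Q-learning, and approximate value iteration. arXiv preprint.

Maei, H., Szepesvári, C., Bhatnagar, S. & Sutton, R. (2010). Toward off-policy learning control with function approximation. *Proc. 27th Int. Conf. Mach. Learn.*

Melo, F. S., Meyn, S. P. & Ribeiro, M. I. (2008). An analysis of reinforcement learning with function approximation. *Proc. 25th Int. Conf. Mach. Learn.*

Naszódi, M., Nazarov, F. & Ryabogin, D. (2020). Fine approximation of convex bodies by polytopes. *Amer. J. Math.* **142**, 809–820.

Perdomo, J. C., Krishnamurthy, A., Bartlett, P. & Kakade, S. (2023). A complete characterization of linear estimators for offline policy evaluation. *J. Mach. Learn. Res.* **24**.

Rankin, R. A. (1955). The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.* **2**, 139–144.

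Scherrer, B. (2010). Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view. *Proc. 27th Int. Conf. Mach. Learn.*

Tsitsiklis, J. N. & Van Roy, B. (1996). Feature-based methods for large scale dynamic programming. *Mach. Learn.* **22**, 59–94.

van der Vaart, A. W. & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Wyner, A. D. (1967). Random packings and coverings of the unit $n$-sphere. *Bell Syst. Tech. J.* **46**, 2111–2118.

Young, K. & Sutton, R. S. (2020). Understanding the pathologies of approximate policy evaluation when combined with greedification in reinforcement learning. arXiv:2010.15268.

Zanette, A. (2021). Exponential lower bounds for batch reinforcement learning: Batch RL can be exponentially harder than online RL. *Proc. 38th Int. Conf. Mach. Learn.*
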